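# Upper and Lower Bounds on the Query Space of Statistical Query Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Decatur showed that a weak statistical query (SQ) learner with advantage $\gamma$, query space $\mathcal Q_0$ and hypothesis class $\mathcal H_0$ can be boosted to error $\varepsilon$ within a query space $\mathcal Q$ satisfying $\log|\mathcal Q|=O(\log|\mathcal Q_0|+\gamma^{-2}\log\frac1\varepsilon\log|\mathcal H_0|)$. We ask how far an arbitrary algorithm, with unlimited time and unlimited queries, can improve this bound.

We first show that the product $\log\frac1\varepsilon\log|\mathcal H_0|$ is necessary. We construct classes which are learnable to error $1/4$ with $|\mathcal Q_0|=|\mathcal H_0|=O(n^2)$, but for which any sufficiently small error $\varepsilon\ge2^{-n}$ at tolerance $\tau$ requires $|\mathcal Q|\ge\tau^2n^{\Omega(\log(1/\varepsilon))}$.

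For promise classes we determine the worst case in all parameters. At tolerance $\varepsilon^\lambda$ it is
$$\log|\mathcal Q|=\Theta\big(\lambda^{-3}\gamma^{-2}\log\tfrac1\varepsilon\log|\mathcal H_0|\big),$$
provided that $2\le\lambda\le\gamma^{-1/2}/100$, $\varepsilon\le2^{-8}$, and $|\mathcal H_0|$ exceeds a fixed polynomial in $1/\gamma$ and $\log\frac1\varepsilon$. For fixed $\lambda$ in this range, the optimal VC-dimension of the query space is $\Theta(\gamma^{-2}\log|\mathcal H_0|)$, with no dependence on $\varepsilon$.

## 1 Introduction

In the statistical query model of Kearns (1998), a learner never sees a labelled example. It names an event, and an oracle reports the probability of that event to within an additive *tolerance*. The set of all events which the learner might name is its *query space*.

The query space matters for several reasons. Its size, or its VC-dimension, bounds the sample needed to answer all queries from one set of examples. The logarithm of its size is the number of bits needed to name a query. Finally, a learner can ask its entire query space at once. The smallest possible query space therefore measures the cost of learning without adaptivity, and hence of non-interactive learning with local privacy (Kasiviswanathan et al., 2011).

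Aslam and Decatur (1998) gave the first general bounds on this measure, by carrying the boosting method of Freund (1990) into the SQ model. Their booster combines $K=O(\gamma^{-2}\log\frac1\varepsilon)$ weak hypotheses, and one query may depend on all of them. This contributes $K\log|\mathcal H_0|$ to the logarithm of the size of the query space, and $VC(\mathcal H_0)\cdot K\log K$ to its VC-dimension. They complemented their bounds on tolerance and number of queries with lower bounds, but gave none for the query space.

We supply such lower bounds. They hold for every SQ algorithm, whether or not it uses boosting.

Our first lower bound concerns accuracy (Theorem 3). We construct a class which is learnable to error $1/4$ in polynomial time with $O(n^2)$ non-adaptive queries of constant tolerance. For small $\varepsilon\ge2^{-n}$, it needs a query space of size $n^{\Omega(\log(1/\varepsilon))}$, even at tolerance $n^{-c\log(1/\varepsilon)}$ for a small constant $c$. Thus the size bound of Aslam and Decatur is optimal for constant advantage, and non-adaptive learning cannot be boosted at polynomial cost. A second class shows that, for $\varepsilon=\gamma$ and tolerance polynomial in $\gamma$, the factor $\gamma^{-2}$ is necessary up to powers of $\log\frac1\gamma$ (Theorem 4).

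Boosting applies equally to *promise classes*, whose targets are defined on only part of the instance space. For these we obtain the matching bounds stated in the abstract (Theorems 2 and 5). A booster can shrink its query space by requesting more precise answers: tolerance $\varepsilon^\lambda$ divides $\log|\mathcal Q|$ by $\Theta(\lambda^3)$. The VC-dimension behaves differently from the size. When $\mathcal Q_0$ and $\mathcal H_0$ are finite, its dependence on $\varepsilon$ can be removed at the price of an arbitrarily small power of $\varepsilon$ in the tolerance and the number of queries (Corollary 1).

The closest earlier lower bounds come from local privacy. Daniely and Feldman (2019) bound non-adaptive learning of negation-closed classes from below by a polynomial in the margin complexity. In our setting that is at most polynomial in $|\mathcal H_0|/\gamma$. Dagan and Feldman (2020) prove a bound $\exp(\Omega(\gamma^{-c}))$, for every $c<2/5$, for the promise class of halfspaces with Euclidean margin $\gamma$. Both results hold at large error, and neither gives growth with $1/\varepsilon$. The lower bounds on parallel boosting of Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024) count calls to a black-box weak learner, and do not constrain an algorithm designed for the class at hand.

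The paper proceeds as follows. Section 2 fixes the model, and Section 3 proves the upper bounds. Section 4 derives the three lower bounds from one lemma. Section 5 gives a consequence for private learning, and Section 6 lists what remains open.

## 2 Learning Models

Logarithms are to base 2, and throughout we write $k=\log\frac1\varepsilon$.

### 2.1 The Statistical Query Model

A *promise class* is a set of $\{0,1\}$-valued functions, each defined on a subset of an instance space $X$. The unknown distribution $D$ must be supported on the domain of the target $f$. The class is *total* if every domain is $X$, which is the usual distribution-free setting.

A *query* is a function $\chi:X\times\{0,1\}\to[0,1]$. For a learner of tolerance $\tau$, the oracle may return any number within $\tau$ of $\mathrm E_D[\chi(x,f(x))]$. The learner *has error $\varepsilon$* if, for every target, distribution and legal oracle, it outputs with probability at least $3/5$ a hypothesis of error at most $\varepsilon$. It has *advantage $\gamma$* if it has error $\frac12-\gamma$.

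Our upper bounds use deterministic learners and Boolean queries. Our lower bounds on size allow probabilistic learners and real-valued queries. They also allow the query space $\mathcal Q$ to be drawn at random in advance, in which case $|\mathcal Q|$ means the largest size it can have. Statements about $VC(\mathcal Q)$ refer to Boolean queries.

**Theorem 1 (Aslam and Decatur, 1998).** *Suppose a deterministic learner has advantage $\gamma$, makes $N_0$ Boolean queries of tolerance $\tau_0$, and has finite query space $\mathcal Q_0$ and finite hypothesis class $\mathcal H_0$. Then there is a learner with error $\varepsilon$ which makes $O(N_0\gamma^{-4}k^2)$ queries of tolerance $\Omega(\tau_0\varepsilon/k)$, and for which*
$$\log|\mathcal Q|=O(\log|\mathcal Q_0|+\gamma^{-2}k\log|\mathcal H_0|).$$

The booster's queries are Boolean combinations of members of $\mathcal Q_0$, values of weak hypotheses, and the label. It only reweights $D$, so the theorem holds for promise classes as well.

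### 2.2 Weak Learners and Votes

When discussing votes we write labels as $\pm1$. A *vote* is a distribution $w$ on $\mathcal H_0$, and we set $w(x)=\mathrm E_{h\sim w}[h(x)]$. It has *margin* $\theta$ for $f$ if $f(x)w(x)\ge\theta$ throughout the domain of $f$. The following correspondence is standard (Freund, 1990).

**Lemma 1** *Let $\mathcal H_0$ be finite.*

*(a) If a learner with hypothesis class $\mathcal H_0$ has advantage $\gamma$, then every target has a vote with margin $2\gamma$.*

*(b) If every target has a vote with margin $4\gamma$, then there is a deterministic non-adaptive learner with advantage $\gamma$, tolerance $\gamma/2$ and $|\mathcal Q_0|=|\mathcal H_0|$.*

**Proof:** For (a), identify instances which have the same label and the same values under $\mathcal H_0$, and apply the minimax theorem to the resulting finite game. For (b), some hypothesis has error at most $\frac12-2\gamma$. Estimate the error of every hypothesis and output the best. □

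## 3 General Upper Bounds on the Query Space

In this section the class has a learner with advantage $\gamma$ and finite hypothesis class $\mathcal H_0$, where $|\mathcal H_0|\ge2$. We assume $\varepsilon\le2^{-8}$ and $2\le\lambda\le\gamma^{-1/2}$.

### 3.1 Reducing the Size of the Query Space

We use majorities to amplify the margin only part of the way, and a Chebyshev polynomial to do the rest. Polynomial surrogates for a loss were used in non-interactive learning by Zheng, Mou and Wang (2017), and one-sided approximating polynomials were used in learning by Kanade and Thaler (2014).

For odd $r$, let $M_r(z)$ be the expected majority of $r$ independent signs of mean $z$. The function $M_r$ is odd and increasing, and
$$M_r'(z)=r\binom{r-1}{(r-1)/2}2^{1-r}(1-z^2)^{(r-1)/2}\ \ge\ \sqrt{r/2}\;e^{-1/2}\qquad\text{for }z^2\le1/r .$$
Hence $M_r(z)\ge z\sqrt r/3$ for $0\le z\le r^{-1/2}$.

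**Lemma 2** *There is a deterministic non-adaptive learner with error $\varepsilon$, tolerance $\varepsilon^{\lambda/2}/4$ and $\log|\mathcal Q|=O(\lambda^{-3}\gamma^{-2}k\log|\mathcal H_0|)$. Its queries depend only on the label and the values of the hypotheses in $\mathcal H_0$.*

**Proof:** Let $w^*$ be a vote with margin $2\gamma$.

Suppose first that $\lambda<64$. By Hoeffding's inequality, the majority of $O(\gamma^{-2}k)$ draws from $w^*$ has expected error at most $\varepsilon/2$. It suffices to estimate the error of every majority of this length to within $\varepsilon/4$.

Now let $\lambda\ge64$, and put $\beta=1024/\lambda^2$, so that $\gamma\le\beta\le1/4$. Let $r$ be the least odd integer which is at least $(\beta/\gamma)^2$. Then $r\le3(\beta/\gamma)^2$, so $(2\gamma)^2r\le1$ and $M_r(2\gamma)\ge\beta/2$. Let $R=\lceil k/\sqrt\beta\,\rceil\le\lambda k/16$, let $T_R$ be the Chebyshev polynomial of degree $R$, and define
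$$\psi(z)=\tfrac\varepsilon4\,T_R(1+\beta/2-z)^2 .$$
Then $\psi\ge0$ everywhere, and $\psi\le\varepsilon/4$ on $[\beta/2,1]$. For $z\le0$ we have $\psi(z)\ge1$, because
$$T_R(1+\beta/2-z)\ge\tfrac12(1+\sqrt\beta)^R\ge\tfrac1{2\varepsilon}.$$
The absolute values of the coefficients of $T_R$ sum to at most $3^R$. Those of $\psi$ therefore sum to at most $81^R\varepsilon/4$.

For a vote $w$, let $\mathcal L(w)=\mathrm E_D[\psi(M_r(f(x)w(x)))]$. Then $\mathcal L(w^*)\le\varepsilon/4$, and the sign of $w(x)$ has error at most $\mathcal L(w)$.

If $g_1,\dots,g_j$ are independent majorities of $r$ draws from $w$, then
$$M_r(y\,w(x))^j=\mathrm E\Big[\prod_{i\le j}y\,g_i(x)\Big].$$
The learner queries the event $\prod_{i\le j}y\,g_i(x)=1$, for every $j\le2R$ and every choice of the $g_i$. There are at most $2|\mathcal H_0|^{2Rr}$ such queries, and $Rr=O(\lambda^{-3}\gamma^{-2}k)$.

Since $\varepsilon^{\lambda/2}\le81^{-R}/2$, the answers determine $\mathcal L(w)$ to within $\varepsilon/4$ for all $w$ simultaneously. A vote minimizing the estimate has $\mathcal L(w)\le3\varepsilon/4$. □

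### 3.2 Reducing the VC-Dimension of the Query Space

We next cut each query into random pieces, using a different partition for each query.

**Lemma 3** *Let $\mathcal Q$ be a set of Boolean functions on a finite set $Y$ with $|Y|\ge4$, and let $B\ge16$ be an integer. Each member of $\mathcal Q$ can be written as a sum of $B$ Boolean functions, so that the family of all summands has VC-dimension*
$$O\big(\log|\mathcal Q|/\log B+\log\log|Y|\big).$$

**Proof:** For each $\chi\in\mathcal Q$, independently colour $Y$ uniformly at random with $B$ colours, and split $\chi$ by colour. Let $d$ be the least integer which is at least both $2+2\log(2|\mathcal Q|)/\log B$ and $8+2\log\log|Y|$.

Fix $T\subseteq Y$ of size $2d$. Call $\chi$ *bad* if its colouring is constant on some $d$-subset of $T$. These events are independent, and each has probability at most
$$4^dB^{1-d}\le B^{1-d/2}\le1/(2|\mathcal Q|).$$

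If $T$ is shattered, then each of its $\binom{2d}d\ge2^d$ subsets of size $d$ is picked out by some piece. The pieces of one query are disjoint, so they pick out at most two such subsets. Hence at least $2^{d-1}$ queries are bad, an event of probability at most $2^{-2^{d-1}}$.

There are at most $|Y|^{2d}$ choices of $T$, and $2^{d-1}>2d\log|Y|$. So for some colouring no set of size $2d$ is shattered. □

A query of tolerance $\tau$ is simulated by asking its $B$ pieces with tolerance $\tau/B$. Apply this to the learner of Lemma 2, with $B=\lfloor\varepsilon^{-\lambda/2}/4\rfloor$. Take $Y$ to be the set of all patterns of hypothesis values and label, so that $|Y|=2^{|\mathcal H_0|+1}$. Since $\log B=\Theta(\lambda k)$ and $\lambda^4\gamma^2\le1$, we obtain the following.

**Theorem 2** *Suppose a total or promise class has a learner with advantage $\gamma$ and finite hypothesis class $\mathcal H_0$, $|\mathcal H_0|\ge2$. For $\varepsilon\le2^{-8}$ and $2\le\lambda\le\gamma^{-1/2}$, it has a deterministic non-adaptive learner with error $\varepsilon$, tolerance $\varepsilon^\lambda$, and*
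$$\log|\mathcal Q|=O\big(\lambda^{-3}\gamma^{-2}\log\tfrac1\varepsilon\log|\mathcal H_0|\big),\qquad VC(\mathcal Q)=O\big(\lambda^{-4}\gamma^{-2}\log|\mathcal H_0|\big).$$

This learner asks its entire query space and is not computationally efficient. To keep the number of queries small, apply Lemma 3 to Theorem 1 instead. Take $B=\max\{16,\lceil\varepsilon^{-c}\rceil\}$, and let $Y$ record the values of the members of $\mathcal Q_0$ as well.

**Corollary 1** *For every $0<c\le1$, the learner of Theorem 1 can be modified so that*
$$VC(\mathcal Q)=O(\log|\mathcal Q_0|+c^{-1}\gamma^{-2}\log|\mathcal H_0|).$$
*The number of queries and the inverse tolerance grow by a factor $O(\varepsilon^{-c})$.*

## 4 Specific Lower Bounds on the Query Space

### 4.1 A Pair of Indistinguishable Learning Problems

Let $\{g_s:s\in S\}$ be a finite promise class on a finite set $W$. Its *double* is the class on $W\times W$ consisting of the functions $g_s(x)$ and $1-g_t(x')$, for $s,t\in S$. The double of a total class is total.

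For a real function $\nu$ on $W$, write $\nu(\phi)=\sum_x\nu(x)\phi(x)$. A *mask of weight $V$* for $g_s$ is a real function $\nu_s$, vanishing outside the domain of $g_s$, such that:

1. its restriction $\mu_s$ to $g_s^{-1}(1)$ is a probability distribution;
2. $\sum_x\nu_s(x)=0$ and $\sum_x|\nu_s(x)|\le V$.

We use masks to build two learning problems which disagree where $g_s(x)=g_t(x')=1$. A learner may well discover $s$ and $t$. It still cannot settle the disagreement unless its query space already contains a query suited to them. The use of two halves with opposing labels comes from Dagan and Feldman (2020). Masks play the role of the dual witnesses in the pattern matrix method of Sherstov (2011).

**Lemma 4** *Suppose each $g_s$ has a mask $\nu_s$ of weight $V$. Suppose also that, for uniform $s$ and every $\phi:W\to[0,1]$,*
$$\Pr_s[\,|\nu_s(\phi)|>\tau/2\,]\le p .$$
*Then every learner for the double with error $\varepsilon<1/(2V)$ and tolerance $\tau\le1$ has $|\mathcal Q|\ge1/(10p)$. If moreover $|W|\sum_x\nu_s(x)^2\le J^2$ for all $s$, then*
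$$VC(\mathcal Q)\ \ge\ \frac{\log(1/(28p))}{\log(44J^4/\tau^2)} .$$

**Proof:** Choose $s,t$ independently and uniformly. Define a function on labelled examples by
$$\sigma(x,x',1)=\mu_s(x)\nu_t(x'),\qquad \sigma(x,x',0)=-\nu_s(x)\mu_t(x').$$
It sums to zero, so its positive and negative parts have a common mass $\omega$, and $2\le\omega\le V$. Normalize these parts to distributions $P_1$ and $P_0$, respectively.

We check that both distributions are realizable. If $\sigma(x,x',1)>0$, then $g_s(x)=1$. If $\sigma(x,x',0)>0$, then $\nu_s(x)<0$, so $g_s(x)=0$. Thus $P_1$ is labelled by $g_s(x)$. In the same way, $P_0$ is labelled by $1-g_t(x')$.

The measure $(\mu_s\times\mu_t)/\omega$ occurs in $P_1$ with label 1 and in $P_0$ with label 0. The two errors of any hypothesis therefore sum to at least $1/V>2\varepsilon$.

Let $\Delta(\chi)=P_1(\chi)-P_0(\chi)$. Consider the oracles which answer $P_0(\chi)$ whenever this is legal, and answer truthfully otherwise. If $|\Delta(\chi)|\le\tau$ throughout $\mathcal Q$, the learner behaves identically on the two problems and fails on at least one. It succeeds on each with probability $3/5$. Hence, with probability at least $1/5$, some $\chi\in\mathcal Q$ has $|\Delta(\chi)|>\tau$.

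For a fixed query we have $\Delta(\chi)=(\nu_t(\phi)-\nu_s(\phi'))/\omega$, where
$$\phi(x')=\mathrm E_{x\sim\mu_s}\chi(x,x',1),\qquad \phi'(x)=\mathrm E_{x'\sim\mu_t}\chi(x,x',0).$$
Here $\phi$ is independent of $t$, and $\phi'$ is independent of $s$. Thus $\Pr[|\Delta(\chi)|>\tau/2]\le2p$, and a union bound proves the first claim.

For the second claim, let $d=VC(\mathcal Q)$ and $\delta=\tau^2/(4J^4)$. By the packing bound of Haussler (1995), $\mathcal Q$ has a subset of size at most
$$e(d+1)(2e/\delta)^d\le e(44J^4/\tau^2)^d$$
such that every query differs from some member on at most a $\delta$ fraction of labelled examples.

We have $\sum\sigma^2\le2J^4/|W|^2$. By Cauchy–Schwarz, such a change alters $\Delta$ by at most $J^2\sqrt\delta=\tau/2$. A union bound over the subset gives $2p\cdot e(44J^4/\tau^2)^d\ge1/5$. □

### 4.2 A Lower Bound in Terms of the Accuracy

For a total class, a few bits about the target must suffice to predict *every* label with constant confidence. Higher confidence must nevertheless require proportionally more bits. We obtain both properties from inner products over an algebraic geometry code.

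The construction is a function field analogue of the integer inner product of Chattopadhyay, Lovett and Vinyals (2019), whose factorization norm was bounded by Cheung et al. (2023). Rubinstein (2018) used such codes to remove a logarithmic factor from an inner product protocol, and they serve the same purpose here.

Let $q=2^{12}$, and write $*$ for the coordinatewise product. The following standard fact is derived in the appendix.

**Lemma 5** *For each $a=64^j$, $j\ge1$, there are linear codes $C,Z\subseteq\mathbb F_q^{32a}$ with $\dim C=a$ and $\dim Z\le5a$ such that:*

*(a) if $c,c'\in C$ are nonzero, then $c*c'$ is a nonzero element of $Z$;*

*(b) every nonzero element of $Z$ vanishes on at most $1/8$ of the coordinates.*

Let $n$ be large and put $d=\lfloor\log_qn\rfloor$. We may assume $d\ge40$, so that $\sqrt n\le q^d\le n$. For $s,u\in C^d$, let $\langle s,u\rangle=\sum_{j\le d}s_j*u_j\in Z$. On $W_a=C^d\times Z$ define
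$$g_s(u,v)=1\iff v=\langle s,u\rangle .$$
The instance space of our class $\mathcal F_n$ is the disjoint union of the sets $W_a\times W_a$, over all $a=64^j\le n$. Its members are the members of the doubles of these classes, extended by zero outside their own part. Instances have $O(n\log n)$ bits.

We first give the weak learner. For a coordinate $i$ and $\zeta\in\mathbb F_q^d$, consider the test
$$v(i)=\sum_{j\le d}\zeta_j\,u_j(i).$$
Choose $i$ at random and take $\zeta_j=s_j(i)$. The test accepts exactly when coordinate $i$ of $v-\langle s,u\rangle\in Z$ vanishes. By Lemma 5(b), it disagrees with $g_s$ on any given instance with probability at most $1/8$.

Let $\mathcal H_0$ consist of these tests on the first half of the instance and their negations on the second half, again extended by zero. Then $|\mathcal H_0|=O(n^2)$, and under every distribution some member has error at most $1/8$. Estimating all errors to within $1/16$ yields error $1/4$.

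We now construct the masks.

**Lemma 6** *Each $g_s$ on $W_a$ has a mask $\nu_s$ of weight $2^{30a+1}$ such that $\mathrm E_s[\nu_s(\phi)^2]\le q^{-da/4}$ for every $\phi:W_a\to[0,1]$.*

**Proof:** The characters of the additive group $Z$ take values $\pm1$. For a character $\xi$, let $K_\xi$ be the subgroup of those $c\in C$ such that $\xi(c*c')=1$ for all $c'\in C$. Put
$$\kappa(\xi)=|K_\xi|/|C|=\mathrm E_{c,c'}[\xi(c*c')].$$
By Lemma 5(a), the average of $\kappa$ over all characters is $\Pr[c*c'=0]\le2q^{-a}$. So the set $\Xi=\{\xi:\kappa(\xi)\le q^{-a/2}\}$ contains at least half of the characters. It does not contain the trivial character. Define
$$\nu(z)=\frac1{|\Xi|}\sum_{\xi\in\Xi}\xi(z),\qquad \nu_s(u,v)=|C|^{-d}\,\nu(v-\langle s,u\rangle).$$
Then $\nu(0)=1$ and $\sum_z\nu(z)=0$. Also $\sum_z\nu(z)^2=|Z|/|\Xi|\le2$, so $\sum_z|\nu(z)|\le\sqrt{2|Z|}\le2^{30a+1}$. Thus $\nu_s$ is a mask of the stated weight.

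Let $\Phi_\xi(u)=\sum_v\xi(v)\phi(u,v)$, so that $|\Phi_\xi|\le|Z|$. Then
$$\nu_s(\phi)=\frac1{|\Xi|}\sum_{\xi\in\Xi}\mathrm E_u\big[\Phi_\xi(u)\,\xi(\langle s,u\rangle)\big].$$
For fixed $\xi$, the function $u\mapsto\xi(\langle s,u\rangle)$ is a character of $C^d$. The map from $s$ to this character is a homomorphism with kernel $K_\xi^d$. So for uniform $s$, each character occurs with probability at most $\kappa(\xi)^d\le q^{-da/2}$.

By Parseval's identity, each term of the average has mean square at most $|Z|^2q^{-da/2}$. By convexity so does the average. Finally, $|Z|^2q^{-da/2}\le q^{10a-da/2}\le q^{-da/4}$ since $d\ge40$. □

Given $2048\le k\le n$, let $a$ be the largest power of 64 not exceeding $k/32$. Then $a>k/2048$, and the masks have weight less than $1/(2\varepsilon)$. By Markov's inequality, Lemma 4 applies with $p=4q^{-da/4}/\tau^2$. It gives $|\mathcal Q|\ge\tau^2n^{a/8}/40$, and we have proved the following.

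**Theorem 3** *There are constants $c,\varepsilon_0>0$ such that, for all large $n$, the total class $\mathcal F_n$ has these properties.*

*(a) It has a deterministic, non-adaptive, polynomial-time learner with error $1/4$, tolerance $1/16$ and $|\mathcal Q_0|=|\mathcal H_0|=O(n^2)$.*

*(b) For $2^{-n}\le\varepsilon\le\varepsilon_0$, every learner with error $\varepsilon$ and tolerance $\tau\le1$ has*
$$|\mathcal Q|\ge\tau^2\,n^{c\log(1/\varepsilon)} .$$

For this class Theorem 1 gives $|\mathcal Q|=n^{O(\log(1/\varepsilon))}$ at tolerance $\Omega(\varepsilon/k)$. Its exponent is therefore optimal up to a constant factor.

### 4.3 A Lower Bound in Terms of the Advantage

**Theorem 4** *Fix $\lambda\ge2$. For every sufficiently small $\gamma$ and every integer $b\ge1$, there is a total class with these properties.*

*(a) It has a learner with advantage $\gamma$, tolerance $\gamma/2$, $|\mathcal Q_0|=|\mathcal H_0|$ and $\log|\mathcal H_0|=\Theta(b\log\frac1\gamma)$.*

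*(b) Every learner with error $\gamma$ and tolerance $\gamma^\lambda$ has*
$$\log|\mathcal Q|=\Omega\Big(\frac{\log|\mathcal H_0|}{\gamma^2\log^2(1/\gamma)}\Big),\qquad VC(\mathcal Q)=\Omega\Big(\frac{\log|\mathcal H_0|}{\gamma^2\log^3(1/\gamma)}\Big).$$

*The implied constants depend only on $\lambda$.*

**Proof:** Let $r=\lfloor\log\frac1\gamma\rfloor-2$. Let $\ell$ be the largest power of two not exceeding $(8r\gamma)^{-2}$, and put $N=b\ell$. Take $W=([N]\times\{\pm1\})^r$ and $s=(s_1,\dots,s_r)$ with $s_i\in\{\pm1\}^N$. For an instance $(u_i,v_i)_{i\le r}$, put $z_i=v_is_i(u_i)$, and let $g_s=1$ exactly when every $z_i=1$. Our class is the double.

For (a), let $\mathcal T$ be the set of concatenations of $b$ signed rows of an $\ell\times\ell$ Hadamard matrix. By Parseval and Cauchy–Schwarz, any vector in $\{\pm1\}^\ell$ is a combination of rows with total absolute coefficient at most $\sqrt\ell$. Hence each $s_i/\sqrt\ell$ lies in the convex hull of $\mathcal T$.

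Let $\mathcal H_0$ contain the two constants and the functions $v_iT(u_i)$, for $i\le r$ and $T\in\mathcal T$, on either half of the instance. This set is closed under negation and has at most $2r(2\ell)^b+2$ members. Some vote over it has the value
$$\frac1{2r\sqrt\ell}\Big(\sum_iz_i-r+1\Big).$$
This vote has margin $1/(2r\sqrt\ell)\ge4\gamma$ for $g_s$, so Lemma 1(b) applies.

For (b), the function $\nu_s=N^{-r}\prod_iz_i$ is a mask with $V=J=2^r<1/(2\gamma)$. As a function of $s$, the quantity $\nu_s(\phi)$ is a multilinear polynomial of degree $r$. It has $N^r$ coefficients, each of magnitude at most $2^rN^{-r}$, so its $L_2$ norm is at most $2^rN^{-r/2}$.

Bonami's inequality states that $\|F\|_\kappa\le(\kappa-1)^{r/2}\|F\|_2$ for $\kappa\ge2$ and $\deg F\le r$ (O'Donnell, 2014, Theorem 9.21). Together with Markov's inequality it gives
$$\Pr_s\Big[\,|\nu_s(\phi)|>\big(4\sqrt{\kappa/N}\big)^r\Big]\le2^{-r\kappa}.$$
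Take $\kappa=2^{-4\lambda-6}N$. Since $\gamma\ge4^{-r}$, the threshold is $2^{-(2\lambda+1)r}\le\gamma^\lambda/2$. Lemma 4 applies with $\log\frac1p=r\kappa=\Omega(b/(r\gamma^2))$. The denominator in its VC bound is $O(r)$. □

### 4.4 A Lower Bound in All Parameters

Let $\mathcal V_{n,\gamma}$ be the following promise class on $\{\pm1\}^n$. For each vote $w$ over the $2n$ literals, it contains the sign of $w(x)$, defined where $|w(x)|\ge4\gamma$. By Lemma 1(b), it has a learner with advantage $\gamma$, tolerance $\gamma/2$ and $|\mathcal Q_0|=|\mathcal H_0|=2n$.

We combine moment matching, as in Dagan and Feldman (2020), with the average correlation argument of Feldman et al. (2017). To obtain the factor $\log n$, we hide the relevant variables among many irrelevant ones.

**Theorem 5** *Let $\varepsilon\le2^{-8}$, $2\le\lambda\le\gamma^{-1/2}/100$ and $n\ge\gamma^{-12}\log^4\frac1\varepsilon$. Every learner for $\mathcal V_{n,\gamma}$ with error $\varepsilon$ and tolerance $\tau=\varepsilon^\lambda$ has*
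$$\log|\mathcal Q|=\Omega\big(\lambda^{-3}\gamma^{-2}\log\tfrac1\varepsilon\log n\big),\qquad VC(\mathcal Q)=\Omega\big(\lambda^{-8}\gamma^{-2}\log n\big).$$

**Proof:** Put
$$R=\lceil2\lambda k\rceil,\quad \theta=8\gamma,\quad \Lambda=576\lambda^2\theta,\quad A=\theta+2\Lambda,\quad M=\lceil R/\gamma^2\rceil,\quad L=\lfloor n/2M\rfloor .$$
The hypotheses give $R\le3\lambda k$, $A\le10^4\lambda^2\gamma\le1$, $M\le n^{1/4}$ and $n\ge2^{192}$. Hence $L\ge16\sqrt n\ge\max\{16M^2,2^{88}\}$.

Let $W=\{\pm1\}^{M\times L}$. For $s\in[L]^M$, let $g_s(x)$ be 1 when $\frac1M\sum_ix_{i,s_i}\ge4\gamma$, and 0 when this average is at most $-4\gamma$. The double is contained in $\mathcal V_{n,\gamma}$ once the unused variables are fixed.

*Matching moments.* For $0\le j\le R$, let $\alpha_j=-\theta-\Lambda(1-\cos\frac{j\pi}R)$. These nodes lie in $[-A,-\theta]$. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that
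$$F(\theta)=\sum_jc_jF(\alpha_j)\qquad\text{whenever }\deg F\le R.$$
Taking $F(\alpha)=T_R(1+(\alpha+\theta)/\Lambda)$, for which $F(\alpha_j)=(-1)^j$, shows that
$$\sum_j|c_j|=T_R(1+2\theta/\Lambda)\le e^{2R\sqrt{\theta/\Lambda}}\le e^{k/4}.$$
Let $V=1+\sum_j|c_j|$. Then $V\le\varepsilon^{-1/2}<1/(2\varepsilon)$, and
$$V2^{-R}\le\varepsilon^{2\lambda-1/2}\le\tau/8.\tag{1}$$
The numbers $m_i=\theta^i-\sum_jc_j\alpha_j^i$ vanish for $i\le R$, and always satisfy $|m_i|\le VA^i$.

*The masks.* Let $\pi_{s,\alpha}$ be the distribution with density $\prod_i(1+\alpha x_{i,s_i})$ relative to the uniform distribution on $W$. Condition $\pi_{s,\theta}$ on $g_s=1$, and condition each $\pi_{s,\alpha_j}$ on $g_s=0$. By Hoeffding's inequality, each conditioning removes probability at most $e^{-8M\gamma^2}\le e^{-8R}$. Marking the conditioned distributions with a tilde, we get a mask of weight $V$:
$$\nu_s=\tilde\pi_{s,\theta}-\sum_jc_j\tilde\pi_{s,\alpha_j}.$$
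The same combination without conditioning has density
$$\rho_s(x)=\sum_{I\subseteq[M]}m_{|I|}\prod_{i\in I}x_{i,s_i}.$$
Taking expectations under the uniform distribution, we have $|\nu_s(\phi)-\mathrm E[\rho_s\phi]|\le Ve^{-8R}\le\tau/4$ by Eq. (1).

*Correlations.* If $s$ and $t$ agree in exactly $j$ places, then $\mathrm E[\rho_s\rho_t]=\sum_{i>R}\binom jim_i^2$. Let $j_0=R/(4eA^2)$.

- For $j\le j_0$, the bound $\binom ji\le(ej/i)^i$ shows that the sum is at most $V^24^{-R}$.
- For $j>j_0$, the sum is at most $V^22^j$. For a given $s$, at most an $(M/L)^j$ fraction of all $t$ agree with it in $j$ places. Since $L\ge16M^2$, we have $\sum_{j>j_0}(2M/L)^j\le L^{-j_0/2}$.

Suppose that $\mathrm E[\rho_s\phi]>\tau/4$ for a $\delta$ fraction of all $s$, where $\delta>0$. Average $\rho_s$ over these $s$ and apply Cauchy–Schwarz:
$$(\tau/4)^2\le V^24^{-R}+V^2L^{-j_0/2}/\delta .$$
By Eq. (1), the left side is at least $4V^24^{-R}$. Hence $\delta\le4^RL^{-j_0/2}/3$. The same bound holds for $\mathrm E[\rho_s\phi]<-\tau/4$.

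Since $j_0\ge R/11$ and $L\ge2^{88}$, we have $4^R\le L^{j_0/4}$. So Lemma 4 applies with $p=L^{-j_0/4}\le2^{-64}$, and
$$\log\tfrac1p=\Omega(\lambda^{-3}\gamma^{-2}k\log n).$$
Finally, conditioning at most doubles a density, so we may take $J=2V(1+A^2)^{M/2}$. Then $\log(J/\tau)=O(\lambda^5k)$, which gives the bound on the VC-dimension. □

Theorems 2 and 5 match in the size of the query space throughout the range of Theorem 5. They match in the VC-dimension for each fixed $\lambda$.

When $\varepsilon\le\gamma$ and $\gamma$ is small, the booster of Theorem 1 has tolerance at least $\varepsilon^3$ on $\mathcal V_{n,\gamma}$. Taking $\lambda=3$ and $n$ as in Theorem 5, its bound on $\log|\mathcal Q|$ is therefore optimal for promise classes in $\gamma$, $\varepsilon$ and $|\mathcal H_0|$ simultaneously.

## 5 Bounds on Locally Private Learning

In a locally private protocol, each example is held by a user who releases only a differentially private message about it. Fix a constant privacy parameter and require success probability $2/3$.

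Kasiviswanathan et al. (2011) prove two simulations, each with any desired constant failure probability. An SQ algorithm with $N$ queries of tolerance $\tau$ can be simulated with $\mathrm{poly}(N/\tau)$ users, non-interactively if the algorithm is non-adaptive. Conversely, a non-interactive protocol with $N$ users can be simulated by $\mathrm{poly}(N)$ non-adaptive queries of tolerance $1/\mathrm{poly}(N)$. Applying these to Theorems 1 and 3 gives the following.

**Corollary 2** *For large $n$ and $2^{-n}\le\varepsilon\le\varepsilon_0$, learning the total class $\mathcal F_n$ to error $\varepsilon$ by a non-interactive locally private protocol takes $n^{\Theta(\log(1/\varepsilon))}$ users. Error $1/4$ takes $\mathrm{poly}(n)$ users without interaction, and error $\varepsilon$ takes $\mathrm{poly}(n,1/\varepsilon)$ users with interaction.*

## 6 Discussion

For total classes we have shown that $\log\frac1\varepsilon\log|\mathcal H_0|$ is necessary, and separately that $\gamma^{-2}\log|\mathcal H_0|$ is necessary up to logarithmic factors. The full product is proved only for promise classes. Any improvement of that product at tolerance polynomial in $\varepsilon$ would have to use the fact that targets are defined everywhere.

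Our upper bounds on the VC-dimension are in terms of $\log|\mathcal H_0|$ rather than $VC(\mathcal H_0)$, and they give up a power of $\varepsilon$ in the tolerance. They do not improve the sample complexity of noise-tolerant simulation, where that loss outweighs the saving. We do not know whether the VC-dimension can be made independent of $\varepsilon$, with the same dependence on $\gamma$ and $\mathcal H_0$, at the original tolerance $\tau_0\varepsilon/\log\frac1\varepsilon$. Nor do we know whether the size bound of Theorem 2 can be attained for large $\lambda$ with few queries.

## Appendix: The Codes of Lemma 5

Garcia and Stichtenoth (1996) construct, for each $j\ge1$, a function field over $\mathbb F_{64^2}$ with genus at most $a=64^j$ and at least $63a$ rational places. Fix one such place $P$, and $32a$ others at which to evaluate.

Let $L(r)$ be the space of functions whose only pole is at $P$, with order at most $r$. By the Riemann–Roch theorem, $r+1-a\le\dim L(r)\le r+1$. A nonzero member of $L(r)$ has at most $r$ zeros, so evaluation is injective on $L(4a)$.

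Let $Z$ be the image of $L(4a)$, and let $C$ be the image of an $a$-dimensional subspace of $L(2a)$. The product of two nonzero members of $L(2a)$ is a nonzero member of $L(4a)$, which gives (a). Part (b) follows from $4a/32a=1/8$. □
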